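\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathscr A}
\newcommand{\D}{\mathsf D}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Exact Minimax Risk for Weakly Misspecified Ergodic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how accurately a parameter of a stationary process can be estimated from a trajectory of length $T$ whose law is only known to lie within time-averaged quadratic Wasserstein distance $r/\sqrt T$ of the model. The model is exponentially mixing and satisfies smoothness, identifiability and finite information conditions, but it need not have a likelihood. For a scalar target and truncated quadratic loss, we identify the local asymptotic minimax risk at almost every parameter. When $r$ is known, a one-step minimum distance estimator based on joint characteristic functions attains it. For overdamped Langevin diffusions with isotropic noise we obtain the sharp behavior of this risk as $r\to0$. For the scalar Ornstein--Uhlenbeck process with unknown diffusion coefficient, the drift estimator based on exponentially filtered data, with a suitable filter width, attains the minimax risk for every $r>0$.
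\end{abstract}

\section{Introduction}
A coarse-grained model is usually fitted to data that it did not generate. In homogenization, the observed process $X_\eps$ converges weakly to a diffusion $X$, and the parameters of interest belong to $X$. Weak convergence does not protect the classical procedures: the maximum likelihood estimator and the quadratic variation can converge to wrong values \cite{PPS,PS}, see also \cite{DFM}. Remedies include subsampling \cite{PS}, estimating equations \cite{KPK}, and filtering \cite{AGPSZ,PRZ}. Borodavka, Krumscheid and Pavliotis \cite{BKP} posed the problem abstractly, for an ergodic model and a weak perturbation of it. They proved that matching the empirical characteristic function with that of the invariant law is robust. They also proved asymptotic normality for one-dimensional multiscale Langevin diffusions with known effective diffusion coefficient.

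These results show that certain estimators survive a weak perturbation. They do not say how much accuracy must be lost when the perturbing mechanism is unknown, or which remedy loses the least. We address both questions. We allow every data law that can be coupled to the model with time-averaged mean square distance at most $\rho^2$. This is the quadratic $\bar\rho$-distance of \cite{GNS}, a type of distance already used for qualitative robustness in \cite{PKG}. Misspecification and sampling error are comparable when $\rho=r/\sqrt T$. Under Assumption \ref{ass}, at almost every $\vt$, the local minimax value of $T$ times the truncated squared error for $e^\top\vt$ turns out to be the square of
\[
 w_\vt(r)=\inf\big\{S_\vt(\phi)+rD_\vt(\phi)\;:\;\nabla_\vt\E_\vt\phi(X)=e\big\}.
\]
Here $\phi$ is a smooth function of finitely many values of the path, $S_\vt(\phi)^2$ is its long-run variance, and $D_\vt(\phi)$ measures the gradient of its time integral.

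Two lines of work on independent data are closest to ours. Chao and Dobriban \cite{CD} found the exact minimax risk under Wasserstein contamination for location models and for prediction in linear regression, by invariance arguments. Their least favorable perturbation moves the sample in the direction of the realized noise, and ours is a nonlinear version of it. Jaffe, Yang, Garc\'ia Trillos and Sen \cite{JYGS}, building on \cite{GJS}, introduced a Hellinger--Kantorovich information. They proved an attainable Cram\'er--Rao bound for combinations of variance and squared gradient, for sufficiently regular estimators that are unbiased or have controlled bias. Our matrix $I_\lambda$ and equation \eqref{eq:dual} are the analogues for processes of their information and their transport-source equation. Our lower bound concerns the risk under actual perturbations, and holds for all measurable estimators and for dependent data. To our knowledge, it is new for general independent models as well.

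Several ingredients are classical. Shrinking neighborhoods are a standard tool of robust statistics \cite{Rieder}. The duality between bias, variance and hardest subproblems is due to \cite{Donoho} and was applied to moment conditions in \cite{AK}. The gradient norm as a measure of Wasserstein sensitivity appears in \cite{BDOW}. Robustness of minimum distance functionals is studied in \cite{DL}, and efficiency of joint characteristic functions for correctly specified time series in \cite{Feu}. Our lower bound ends with the integration by parts of the van Trees inequality \cite{GL}.

The contributions are as follows. Theorem \ref{thm:main} proves the formula above and shows that a multi-time, one-step version of the estimator of \cite{BKP} attains it when $r$ is known. No absolute continuity between the model laws is required, so diffusion coefficients may be unknown. Theorem \ref{thm:small} treats Langevin diffusions in $\R^d$ with noise $\sqrt{2\gamma}\,dW$, in the limit $r\to0$ taken after $T\to\infty$. The risk for $\gamma$ is then asymptotic to $8\gamma^{3/2}r/d$, which corresponds to an error of order $(\rho^2/T)^{1/4}$. For a nonzero coefficient of a linearly parametrized drift, the risk exceeds the Cram\'er--Rao bound by an explicit multiple of $r^{2/3}$. Proposition \ref{prop:OU} solves the scalar Ornstein--Uhlenbeck case for all $r>0$ and all parameters. The optimal drift estimator is, up to a boundary term, the filtered estimator of \cite{AGPSZ} with a width that depends on $r$ and on the parameter.

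Section \ref{sec:setting} defines the neighborhoods and the estimator. The minimax theorem is proved in Section \ref{sec:asym} and applied to Langevin diffusions in Section \ref{sec:langevin}. Section \ref{sec:concl} discusses limitations, and Appendix \ref{app} contains an approximation lemma.

\section{Problem Setting and Approach}\label{sec:setting}
Let $\Theta\subseteq\R^p$ be open. Under $\Pb_\vt$, $\vt\in\Theta$, let $(X(t))_{t\in\R}$ be a stationary measurable process in $\R^d$. For a functional $\phi$ of the path we write $\phi_t:=\phi(X(t+\cdot))$ and $m_\phi(\vt):=\E_\vt\phi_0$. The derivative in $\vt$ along $h\in\R^p$ is denoted by $\partial_h$. The long-run covariance and standard deviation are
\[
 S_\vt(\phi,\psi):=\int_\R\Cov_\vt(\phi_0,\psi_t)\,dt,\qquad S_\vt(\phi):=S_\vt(\phi,\phi)^{1/2}.
\]
For a cylinder functional $\phi(x)=f(x(t_1),\dots,x(t_n))$ we put
\[
 \D\phi(x):=\sum_{j=1}^n\partial_jf\big(x(t_1-t_j),\dots,x(t_n-t_j)\big)\in\R^d,\qquad
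 D_\vt(\phi):=\big(\E_\vt|\D\phi(X)|^2\big)^{1/2},
\]
where $\partial_jf$ is the gradient in the $j$-th argument. Thus $t\mapsto(\D\phi)_t$ is the $L^2$-gradient of $\int\phi_t\,dt$ with respect to the path. We also put $C_\phi:=\sum_j\|\partial_jf\|_\infty\ge D_\vt(\phi)$.

Let $\chi_1,\chi_2,\dots$ enumerate the real and imaginary parts of the functionals
\[
 \exp\Big(i\sum_{j=1}^nu_j^\top x(t_j)\Big),\qquad n\ge1,\quad u_j\in\Q^d,\quad t_j\in\Q,
\]
and let $\A$ be their real linear span. This is an algebra, and $\D$ maps it into $\A^d$.

\begin{Assumption}\label{ass}
The following conditions hold, with bounds and limits locally uniform in $\vt$.
\begin{itemize}
\item[(A1)] $\E_\vt|X(0)|^2\le C$, $\E_\vt|X(t)-X(0)|^2\to0$ as $t\to0$, and the strong mixing coefficients of $X$ decay exponentially.
\item[(A2)] $m_\phi\in C^1(\Theta)$ for every $\phi\in\A$.
\item[(A3)] The functions $m_\phi$, $\phi\in\A$, separate the points of $\Theta$, and their gradients span $\R^p$ at every point.
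\item[(A4)] $|\nabla m_\phi(\vt)|\le C\,(S_\vt(\phi)+D_\vt(\phi))$ for all $\phi\in\A$.
\end{itemize}
\end{Assumption}
Condition (A4) is the finite information condition. Without $D_\vt$ it is the Cram\'er--Rao inequality. The term $D_\vt$ admits families of mutually singular laws. By (A1), (A2) and dominated convergence, $S_\vt(\phi,\psi)$ and $D_\vt(\phi)$ are continuous in $\vt$ for $\phi,\psi\in\A$.

The data is a random element $Y$ of $\mathscr X^T:=L^2([0,T];\R^d)$. Let $\mathscr U_T(\vt,\rho)$ be the set of all laws of $Y$ that admit a coupling with $X\sim\Pb_\vt$ such that
\[
 \E\,\frac1T\int_0^T|Y(t)-X(t)|^2\,dt\le\rho^2 .
\]
The process $Y$ need not be stationary, ergodic or a semimartingale. Fix $e\in\R^p\setminus\{0\}$ and $r>0$. An estimator of $e^\top\vt$ is a Borel map $\hat e\colon\mathscr X^T\to\R$, and its local risk at $\vt$ is
\[
 \mathscr R_{T,M}(\hat e,\vt):=\sup_{|\vt'-\vt|\le M/\sqrt T}\ \ \sup_{Q\in\mathscr U_T(\vt',\,r/\sqrt T)}
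 \E_Q\Big[M^2\wedge T\big(\hat e(Y)-e^\top\vt'\big)^2\Big].
\]
As in the H\'ajek--Le Cam theory, the truncation is removed after $T\to\infty$. It discounts perturbations that replace the whole path on an event of probability $O(1/T)$.

For $\lambda>0$ we define
\begin{equation}\label{eq:w}
 w_\vt(r):=\inf\big\{S_\vt(\phi)+rD_\vt(\phi)\big\},\qquad
 e^\top I_\lambda(\vt)^{-1}e:=\inf\big\{S_\vt(\phi)^2+\lambda D_\vt(\phi)^2\big\},
\end{equation}
where both infima run over $\phi\in\A$ with $\nabla m_\phi(\vt)=e$. By (A3) and (A4), the first is a norm in $e$ and the second is a positive definite quadratic form. The function $w_\vt$ is concave, hence continuous on $(0,\infty)$. Since $(s+rt)^2=\inf_{\lambda>0}(1+r^2/\lambda)(s^2+\lambda t^2)$ for $s,t\ge0$,
\begin{equation}\label{eq:wI}
 w_\vt(r)^2=\inf_{\lambda>0}\Big(1+\frac{r^2}{\lambda}\Big)\,e^\top I_\lambda(\vt)^{-1}e .
\end{equation}
Lemma \ref{lem:approx} shows that $\A$ may be replaced here by a larger class of \emph{admissible} functionals.

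We now define the estimator. Fix a compact set $\Theta_0\subset\Theta$, put $\Psi:=(\chi_1,\dots,\chi_k)^\top$ and $m(\vt):=\E_\vt\Psi(X)$, and let $[-t_*,t_*]$ contain the times that occur in $\Psi$. By (A3) and compactness, for all large $k$ the Jacobian of $m$ has rank $p$ on $\Theta_0$, and
\begin{equation}\label{eq:inv}
 |\vt-\vt'|\le C|m(\vt)-m(\vt')|,\qquad\vt,\vt'\in\Theta_0 .
\end{equation}
Indeed, the rank condition gives \eqref{eq:inv} near the diagonal, and finitely many $\chi_j$ separate the remaining compact set of pairs. Define the empirical characteristic function and a measurable minimum distance estimator by
\[
 \bar\Psi(Y):=\frac1{T-2t_*}\int_{t_*}^{T-t_*}\Psi(Y(t+\cdot))\,dt,\qquad
 \tilde\vt\in\operatorname*{arg\,min}_{\vt\in\Theta_0}|\bar\Psi(Y)-m(\vt)| .
\]
Let $c_k(\vt)\in\R^k$ minimize
\[
 S_\vt(c^\top\Psi)+rD_\vt(c^\top\Psi)+|c|^2/k\quad\text{subject to}\quad\nabla m_{c^\top\Psi}(\vt)=e,
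\]
and let $w^{(k)}(\vt)$ be the minimum. The objective is continuous, strictly convex and coercive, and the constraint has full rank. Hence $c_k$ and $w^{(k)}$ are continuous on $\Theta_0$. Moreover, $w^{(k)}(\vt)\downarrow w_\vt(r)$ as $k\to\infty$. The one-step minimum distance estimator is
\begin{equation}\label{eq:est}
 \hat e_{T,k}:=e^\top\tilde\vt+c_k(\tilde\vt)^\top\big(\bar\Psi(Y)-m(\tilde\vt)\big).
\end{equation}

\begin{Example}\label{ex:gauss}
Let $d=1$ and let $X$ be centered Gaussian with covariance $(2\pi)^{-1}\int e^{i\omega t}s_\vt(\omega)\,d\omega$, where $\vt\mapsto s_\vt$ is $C^1$ in $L^1(\R)$. For $\phi=f(x(t_1),\dots,x(t_n))\in\A$ put $g(\omega):=\frac12\sum_{j,l}\E_\vt[\partial_j\partial_lf]\cos(\omega(t_j-t_l))$. Then
\begin{equation}\label{eq:gauss}
 \nabla m_\phi=\frac1{2\pi}\int g\,\nabla_\vt s_\vt\,d\omega,\qquad
 S_\vt(\phi)^2\ge\frac1\pi\int g^2s_\vt^2\,d\omega,\qquad
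 D_\vt(\phi)^2\ge\frac2\pi\int g^2s_\vt\,d\omega .
\end{equation}
The first formula is the rule for differentiating a Gaussian expectation in the covariance. For a quadratic functional the other two are equalities, by Wick's formula and Plancherel's theorem. In general, the right-hand sides belong to the projection of $\phi$ onto the second Wiener chaos. This projection decreases $S_\vt$ and $D_\vt$, because time shifts preserve each chaos and $\D$ lowers its order by one. Lagrange multipliers show that the best weights for $S_\vt^2+\lambda D_\vt^2$ have the form
\begin{equation}\label{eq:whittle}
 g=\frac{\partial_hs_\vt}{s_\vt(s_\vt+2\lambda)},
\end{equation}
provided that the integrals in \eqref{eq:gauss} are finite for these weights. At $\lambda=0$ this is Whittle's weight. A positive $\lambda$ discounts the frequencies at which the signal is weak.
\end{Example}

\section{Asymptotic properties}\label{sec:asym}
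\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $e\ne0$ and $r>0$.
\begin{itemize}
\item[(i)] There is a choice $k(T)\to\infty$ such that, at every interior point $\vt$ of $\Theta_0$ and for every $M$,
\[
 \limsup_{T\to\infty}\mathscr R_{T,M}(\hat e_{T,k(T)},\vt)\le w_\vt(r)^2 .
\]
\item[(ii)] There is a Lebesgue null set $N\subset\Theta$, independent of $e$ and $r$, such that for $\vt\notin N$
\[
 \lim_{M\to\infty}\liminf_{T\to\infty}\ \inf_{\hat e}\ \mathscr R_{T,M}(\hat e,\vt)\ge w_\vt(r)^2 .
\]
\end{itemize}
\end{Theorem}

\begin{proof}[Proof of (i)]
First fix $k$. Let $\vt\in\Theta_0$, and let $Y$ be coupled with $X\sim\Pb_\vt$ so that $\Delta:=\|Y-X\|_{\mathscr X^T}$ satisfies $\E\Delta^2\le r^2$. All estimates below are uniform in $\vt$ and in the coupling. For $\phi$ in a bounded subset of the span of $\chi_1,\dots,\chi_k$, Taylor's formula and the Cauchy--Schwarz inequality give
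\begin{equation}\label{eq:taylor}
 \Big|\int_{t_*}^{T-t_*}\big(\phi(Y(t+\cdot))-\phi_t\big)\,dt\Big|
 \le\Delta\Big(\int_0^T|(\D\phi)_t|^2\,dt+C\Big)^{1/2}+C\Delta^2 .
\end{equation}
By mixing, the right-hand side equals $\sqrt T\,(\Delta D_\vt(\phi)+o_P(1))$. Hence $\bar\Psi(Y)-m(\vt)=O_P(T^{-1/2})$. Since $|m(\tilde\vt)-m(\vt)|\le2|\bar\Psi(Y)-m(\vt)|$, inequality \eqref{eq:inv} gives $\tilde\vt-\vt=O_P(T^{-1/2})$. The constraint on $c_k$ and (A2) imply
\[
 e^\top(\tilde\vt-\vt)-c_k(\tilde\vt)^\top\big(m(\tilde\vt)-m(\vt)\big)=o_P(T^{-1/2}).
\]
With $\phi:=c_k(\vt)^\top\Psi$, the continuity of $c_k$ therefore yields
\begin{equation}\label{eq:lin}
 \Big|\sqrt T(\hat e_{T,k}-e^\top\vt)-\frac1{\sqrt T}\int_0^T(\phi_t-m_\phi(\vt))\,dt\Big|\le\Delta D_\vt(\phi)+o_P(1).
\end{equation}
The variance of the normalized integral tends to $S_\vt(\phi)^2$. By Minkowski's inequality, there is a $T_k$ such that
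\[
 \Big(\E\big[k^2\wedge T(\hat e_{T,k}-e^\top\vt)^2\big]\Big)^{1/2}\le w^{(k)}(\vt)+1/k,\qquad T\ge T_k .
\]
Choose $k(T)\to\infty$ with $T\ge T_{k(T)}$. Since $w^{(k)}$ is continuous and decreases in $k$, the upper limit in (i) is at most $w^{(j)}(\vt)^2$ for every large $j$. Let $j\to\infty$.
\end{proof}

The lower bound starts from the dual of \eqref{eq:w}. It splits a change of the parameter into a reweighting of the paths, with score $\psi$, and a displacement $v$ of the paths.

\begin{Lemma}\label{lem:dual}
There is a null set $N$ with the following property. For $\vt\notin N$, $e\ne0$ and $r_1>0$ there is an $h_0\in\R^p$ with $e^\top h_0=w_\vt(r_1)$. Moreover, for every $\eta\in(0,1)$ there are $h\ne0$, $\psi\in\A$, $v\in\A^d$ and $\eta'>0$ with
\[
 |h-h_0|\le\eta,\qquad S_\vt(\psi)<1,\qquad\E_\vt|v|^2<r_1^2,\qquad\eta'(1+C_\psi)\le\eta,
\]
such that the set $F$ of all $\vt'\in\Theta$ satisfying
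\begin{equation}\label{eq:star}
 \big|\partial_hm_\phi(\vt')-S_{\vt'}(\phi,\psi)-\E_{\vt'}[v^\top\D\phi]\big|\le\eta S_{\vt'}(\phi)+\eta'D_{\vt'}(\phi)\quad\text{for all }\phi\in\A
\end{equation}
contains $\vt$ and has one-dimensional Lebesgue density one at $\vt$ along the line $\vt+\R h$.
\end{Lemma}
\begin{proof}
For each tuple $(h,\psi,v,\eta,\eta')$ the set $F$ is closed in $\Theta$, because both sides of \eqref{eq:star} are continuous. By Lebesgue's density theorem on lines and Fubini's theorem, almost every point of $F$ is a density point along $h$. Let $N$ be the union of the exceptional sets over the countably many tuples in which $h,\eta,\eta'$ and the coefficients of $\psi,v$ are rational. It remains to find such a tuple with $\vt\in F$. Decreasing $\eta$, we may assume that it is rational.

Let $h_0$ be a supporting functional at $e$ of the norm $e\mapsto w_\vt(r_1)$. Then $e^\top h_0=w_\vt(r_1)$ and
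\[
 |\partial_{h_0}m_\phi(\vt)|\le S_\vt(\phi)+r_1D_\vt(\phi),\qquad\phi\in\A .
\]
Let $\mathscr H_1$ be the Hilbert completion of $\A$ under $S_\vt$, and let $\mathscr H_2$ be the closure of $\A^d$ in $L^2(\Pb_\vt)$. Apply the Hahn--Banach theorem to the subspace $\{(\phi,\D\phi):\phi\in\A\}$ of $\mathscr H_1\times\mathscr H_2$. It gives $\psi^*\in\mathscr H_1$ and $v^*\in\mathscr H_2$, of norms at most $1$ and $r_1$, with
\begin{equation}\label{eq:dual}
 \partial_{h_0}m_\phi(\vt)=S_\vt(\phi,\psi^*)+\E_\vt[(v^*)^\top\D\phi],\qquad\phi\in\A .
\end{equation}
We make the rational choices in the following order. Choose $\psi$ of norm less than $1$ within $\eta/2$ of $\psi^*$. Choose $\eta'\le\eta/(1+C_\psi)$. Choose $v$ of norm less than $r_1$ within $\eta'/2$ of $v^*$. Finally, choose $h\ne0$ with $|h-h_0|\le\eta$ and $C|h-h_0|\le\eta'/2$, where $C$ is the constant in (A4). Then \eqref{eq:star} holds at $\vt$.
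\end{proof}

The least favorable data will be the model path displaced along $v$ by an amount equal to the realized score. To first order, this data does not change when the parameter moves along $h$ and the model path moves along $v$. No estimator can therefore follow that motion.

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Fix $\vt\notin N$, $r_1\in(0,r)$ and $L\ge1$. With $h_0$ from Lemma \ref{lem:dual}, put
\[
 B:=2Lw_\vt(r_1),\qquad\Lambda:=\frac{4B}{r-r_1},\qquad M:=\max\{2B,\,L(|h_0|+1)\}.
\]
Take $h,\psi,v,\eta'$ from the lemma, with $\eta$ so small that $0<e^\top h\le2w_\vt(r_1)$. For $|\tau|\le L$ put $\vt_\tau:=\vt+\tau h/\sqrt T$, and write $\E_\tau$ for expectation under $\vt_\tau$. All $o$- and $O$-terms refer to $T\to\infty$ and are uniform in $\tau$ and in the estimator $\hat e$.

\emph{Step 1: discretization.} Choose $\delta=\delta(T)$, the reciprocal of an integer, such that all times in $\psi$ and $v$ lie in $\delta\mathbb Z$ and
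\begin{equation}\label{eq:mesh}
 \E_\tau|X(t)-X(0)|^2\le T^{-2},\qquad|t|\le\delta,\quad|\tau|\le L .
\end{equation}
Let $G:=\delta\mathbb Z\cap[0,T)$. Give $(\R^d)^G$ the norm $|y|_\delta^2:=\delta\sum_{t\in G}|y(t)|^2$, and identify its elements with step functions on $[0,T]$. Their $\mathscr X^T$-norm is at most $|y|_\delta$. The restriction $X^G$ of $X$ to $G$ satisfies $\E_\tau\|X^G-X\|^2_{\mathscr X^T}\le1/T$.

\emph{Step 2: reduction to a Lipschitz estimator.} Let $H(y)$ be $\sqrt T(\hat e(y)-e^\top\vt)$ clipped to $[-B,B]$. Since $|\tau e^\top h|\le B$ and $M\ge2B$,
\begin{equation}\label{eq:clip}
 M\wedge\sqrt T\,|\hat e(y)-e^\top\vt_\tau|\ge|H(y)-\tau e^\top h| .
\end{equation}
Put $H^\Lambda(y):=\inf\{H(y')+\Lambda|y-y'|_\delta:y'\in(\Q^d)^G\}$. This function is $\Lambda$-Lipschitz with values in $[-B,B]$. Let $\tilde H$ be a mollification of it with $|\tilde H-H^\Lambda|\le1/T$. For each $a\in\R$ there is a measurable map $y\mapsto y'\in(\Q^d)^G$ such that
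\begin{equation}\label{eq:round}
 |y'-y|_\delta\le\frac{2B+1/T}{\Lambda},\qquad|H(y')-a|\ge|\tilde H(y)-a|-\frac2T .
\end{equation}
To see this, enumerate the rational points. If $H^\Lambda(y)\ge a$, take the first $y'$ with $\Lambda|y-y'|_\delta\le1/T$. Then $H(y')\ge H^\Lambda(y)-1/T$. If $H^\Lambda(y)<a$, take the first $y'$ with $H(y')+\Lambda|y-y'|_\delta\le H^\Lambda(y)+1/T$. Both choices satisfy \eqref{eq:round}.

\emph{Step 3: the perturbation.} Let $\zeta$ be standard normal and independent of $X$, and put $c_0:=(1-S_\vt(\psi)^2)^{1/2}$. Define
\[
 \xi_\tau:=\frac\delta{\sqrt T}\sum_{t\in G}\big(\psi_t-m_\psi(\vt_\tau)\big)+c_0\zeta,\qquad
 U:=\frac1{\sqrt T}(v_t)_{t\in G},\qquad y_\tau:=X^G+\xi_\tau U .
\]
The second and fourth moment bounds for sums of bounded, exponentially mixing variables \cite[Chapters 1 and 2]{Rio}, applied to unit time blocks, give together with \eqref{eq:mesh}
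\[
 \E_\tau\xi_\tau=0,\qquad\E_\tau\xi_\tau^2\to1,\qquad\E_\tau\xi_\tau^4=O(1),\qquad|U|_\delta^2\to\E_\vt|v|^2<r_1^2\ \text{ in }L^2 .
\]
In particular, $\E_\tau|\xi_\tau U|_\delta^2\le r_1^2$ for large $T$. Let $Y_\tau$ be the image of $y_\tau$ under the map \eqref{eq:round} with $a=\tau e^\top h$. Then
\[
 \big(\E_\tau\|Y_\tau-X\|_{\mathscr X^T}^2\big)^{1/2}\le r_1+\tfrac12(r-r_1)+o(1),
\]
so the law of $Y_\tau$ belongs to $\mathscr U_T(\vt_\tau,r/\sqrt T)$ for large $T$. By \eqref{eq:clip} and \eqref{eq:round},
\begin{equation}\label{eq:riskg}
 \mathscr R_{T,M}(\hat e,\vt)^{1/2}\ge\sup_{|\tau|\le L}(\E_\tau g_\tau^2)^{1/2}-\frac2T,\qquad g_\tau:=\tilde H(y_\tau)-\tau e^\top h .
\end{equation}

\emph{Step 4: a direction in which the data does not move.} On smooth functions of $\tau$, $\zeta$ and finitely many variables $X(t)$, $t\in\delta\mathbb Z$, define
\[
 \partial_v:=\frac1{\sqrt T}\sum_{t\in\delta\mathbb Z}v_t^\top\frac{\partial}{\partial X(t)},\qquad
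 \mathscr D:=\partial_\tau+\partial_v-c_0\partial_\zeta .
\]
By stationarity, a cylinder functional $\phi$ on this grid satisfies
\begin{equation}\label{eq:stat}
 \E_\tau[\partial_v\phi]=T^{-1/2}\,\E_\tau[v^\top\D\phi].
\end{equation}
We have $\partial_\tau\xi_\tau\to-\partial_hm_\psi(\vt)$ and $\partial_\zeta\xi_\tau=c_0$. Up to a factor tending to one, $\partial_v\xi_\tau$ is the average over $G$ of the shifts of a fixed bounded cylinder functional with mean $\E_\tau[v^\top\D\psi]$. Hence
\[
 1+\mathscr D\xi_\tau\to S_\vt(\psi)^2+\E_\vt[v^\top\D\psi]-\partial_hm_\psi(\vt)\quad\text{in }L^2 .
\]
By \eqref{eq:star} at $\vt$ with $\phi=\psi$, the modulus of this limit is at most $\eta+\eta'C_\psi\le2\eta$. Furthermore, $\partial_vX^G=U$. Each coordinate of $\partial_vU$ is $O(1/T)$, so $|\partial_vU|_\delta=O(T^{-1/2})$. It follows that $\mathscr Dy_\tau=(1+\mathscr D\xi_\tau)U+\xi_\tau\partial_vU$, and therefore
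\begin{equation}\label{eq:Dg}
 \big|\E_\tau[\mathscr Dg_\tau]+e^\top h\big|\le\Lambda\,\E_\tau|\mathscr Dy_\tau|_\delta\le2\Lambda r\eta+o(1).
\end{equation}

\emph{Step 5: an approximate integration by parts.} Let $\bar g_\tau$ be $g_\tau$ with $\zeta$ integrated out. It is a cylinder functional with bounded continuous gradient, it is bounded by $2B$, and it depends on the grid points of an interval of length $T+O(1)$. By Lemma \ref{lem:approx} it may be inserted into (A4) and \eqref{eq:star}, and
\begin{equation}\label{eq:Sg}
 T^{-1/2}S_{\vt_\tau}(\bar g_\tau)\le CB+o(1),
\end{equation}
where $C$ depends only on the mixing constants. Use the norm $|\cdot|_\delta$ on the enlarged grid as well. As functions of the path, $\xi_\tau$ has Lipschitz constant at most $C_\psi+o(1)$, and $U$ has Lipschitz constant $O(T^{-1/2})$. The differential of $g_\tau$ thus has norm at most $\Lambda\big(1+(C_\psi+o(1))|U|_\delta+O(T^{-1/2})|\xi_\tau|\big)$. The triangle inequality, stationarity and the Cauchy--Schwarz inequality give
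\begin{align}
 D_{\vt_\tau}(\bar g_\tau)&\le\sum_t\Big(\E_\tau\Big|\frac{\partial g_\tau}{\partial X(t)}\Big|^2\Big)^{1/2}
 \le\big(T+O(1)\big)^{1/2}\Big(\frac1\delta\sum_t\E_\tau\Big|\frac{\partial g_\tau}{\partial X(t)}\Big|^2\Big)^{1/2}\notag\\
 &\le\sqrt T\,\big(\Lambda(1+rC_\psi)+o(1)\big).\label{eq:Dbar}
\end{align}
In $S_{\vt_\tau}(\bar g_\tau,\psi)=\int\Cov(\bar g_\tau,\psi_t)\,dt$, the times outside $[0,T]$ contribute $O(1)$ by mixing. Replacing the remaining integral by a sum over $G$ costs $O(1)$ by \eqref{eq:mesh}. Gaussian integration by parts in $\zeta$ then gives
\begin{equation}\label{eq:score}
 T^{-1/2}S_{\vt_\tau}(\bar g_\tau,\psi)=\E_\tau[g_\tau\xi_\tau]-c_0\E_\tau[\partial_\zeta g_\tau]+o(1).
\end{equation}
The function $(\tau,\tau')\mapsto\E_\tau\bar g_{\tau'}$ has a partial derivative in $\tau$ by Lemma \ref{lem:approx}, and a jointly continuous partial derivative in $\tau'$. Both are bounded for fixed $T$. Consequently,
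\begin{equation}\label{eq:ibp}
 \frac d{d\tau}\E_\tau g_\tau=\E_\tau[\partial_\tau g_\tau]+T^{-1/2}\partial_hm_{\bar g_\tau}(\vt_\tau)
 =:\E_\tau[\mathscr Dg_\tau+g_\tau\xi_\tau]+\mathscr E(\tau).
\end{equation}
If $\vt_\tau\in F$, then \eqref{eq:star}, \eqref{eq:stat} and \eqref{eq:Sg}--\eqref{eq:score} show that
\[
 |\mathscr E(\tau)|\le\eta CB+\eta'\Lambda(1+rC_\psi)+o(1)\le\eta\big(CB+\Lambda(1+r)\big)+o(1).
\]
For the other $\tau$, condition (A4) and the Cauchy--Schwarz inequality give \eqref{eq:star} with $\eta$ and $\eta'$ replaced by a constant independent of $T$. So $\mathscr E(\tau)=O(1)$ there. By Lemma \ref{lem:dual}, the measure of this set of $\tau$ tends to zero.

\emph{Step 6: conclusion.} The probability density $\varpi(\tau):=L^{-1}\cos^2(\pi\tau/(2L))$ on $[-L,L]$ vanishes at the endpoints and has Fisher information $\pi^2/L^2$. Integrate the derivative of $\varpi(\tau)\E_\tau g_\tau$ over $[-L,L]$. By \eqref{eq:Dg} and \eqref{eq:ibp},
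\begin{align*}
 e^\top h&\le\int_{-L}^L\E_\tau\Big[g_\tau\Big(\xi_\tau+\frac{\varpi'}{\varpi}\Big)\Big]\varpi\,d\tau+C_1\eta+o(1)\\
 &\le\sup_{|\tau|\le L}(\E_\tau g_\tau^2)^{1/2}\Big(1+\frac{\pi^2}{L^2}\Big)^{1/2}+C_1\eta+o(1).
\end{align*}
Neither $C_1$ nor $M$ depends on $\eta$. Insert this into \eqref{eq:riskg}, let $T\to\infty$, and then let $\eta\to0$. We obtain
\[
 \liminf_{T\to\infty}\inf_{\hat e}\mathscr R_{T,M}(\hat e,\vt)\ge\frac{w_\vt(r_1)^2}{1+\pi^2/L^2}.
\]
The risk increases with $M$, so $L\to\infty$ and $r_1\uparrow r$ finish the proof.
\end{proof}

\begin{Remark}
For fixed $k$, the estimator \eqref{eq:est} can also be used when the true radius $\rho$ differs from $r/\sqrt T$. Since $\Psi$ is Lipschitz, its error is $O_P(T^{-1/2}+\rho)$. If $\rho\sqrt T\to0$, it is asymptotically normal by \eqref{eq:lin} and the central limit theorem for mixing processes. No limit theorem for the data is needed for either statement. The proof of Theorem \ref{thm:main} also applies in discrete time, with sums in place of integrals and $\delta=1$, and in particular to independent observations.
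\end{Remark}

\section{Overdamped Langevin diffusion}\label{sec:langevin}
Let $\vt=(\beta,\gamma)$, where $\beta$ ranges over an open subset of $\R^{p-1}$ and $\gamma>0$. Consider the stationary solution in $\R^d$ of
\begin{equation}\label{eq:sde}
 dX(t)=b(X(t))\,dt+\sigma\,dW(t),\qquad b:=-\gamma\nabla V_\beta,\quad\sigma:=\sqrt{2\gamma}.
\end{equation}
Throughout this section $V_\beta(x)$ is smooth in $(\beta,x)$. Locally uniformly in $\beta$, all its derivatives grow at most polynomially in $x$, the Hessian $\nabla^2V_\beta$ is bounded below, and $x^\top\nabla V_\beta(x)\ge c|x|^2-C$ with $c>0$. We also assume that the invariant density $\mu_\beta\propto e^{-V_\beta}$ determines $\beta$, and that the Fisher information
\[
 I_{jl}:=\frac\gamma2\,\E_\vt\big[(\nabla\partial_{\beta_j}V_\beta)^\top\nabla\partial_{\beta_l}V_\beta\,(X(0))\big]
\]
is positive definite. This includes the one-dimensional quadratic and quartic models of \cite{BKP}, now with unknown $\gamma$.

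The process is reversible and has moments of all orders. Harris' theorem, see \cite{MSH}, bounds the total variation distance between its transition law from $x$ and $\mu_\beta$ by $C(1+|x|^2)e^{-ct}$, locally uniformly in $\vt$. Hence (A1) holds. We write $\mathscr L=b^\top\nabla+\gamma\Delta$ for the generator, and we drop the subscript $\vt$ when it is fixed.

We first check that homogenization produces data in our neighborhoods.

\begin{Proposition}\label{prop:homog}
Let $X_\eps$ be stationary Markov processes in $\R^d$ with continuous paths and $\sup_\eps\E|X_\eps(0)|^4<\infty$. Suppose that, whenever $x_\eps\to x$, the process $X_\eps$ started at $x_\eps$ converges weakly, uniformly on compact time intervals, to the solution of \eqref{eq:sde} started at $x$. Then for each $\rho>0$ there are $\eps_0,T_0>0$ such that the law of $X_\eps$ belongs to $\mathscr U_T(\vt,\rho)$ for all $\eps\le\eps_0$ and $T\ge T_0$.
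\end{Proposition}
\begin{proof}
Construct $X_\eps$ and $X$ from stationary initial values on successive time blocks of length $n^2$. Let $x'$ and $x$ be their values at the start of a block. Draw $X_\eps$ together with a solution $X'$ of \eqref{eq:sde} started at $x'$, so as to minimize $\E[1\wedge\sup|X_\eps-X'|]$ on the block. This minimum tends to zero locally uniformly in $x'$. Then draw $X$ from $x$ so that it agrees with $X'$ after $n$ time units with maximal probability, and keep the two together for the rest of the block if they agree. After averaging over $x$ and $x'$, the failure probability is at most $Ce^{-cn}$.

All three processes have bounded fourth moments. The expected time average of $|X_\eps-X|^2$ on each block is therefore at most $C/n+Ce^{-cn/2}+o(1)$ as $\eps\to0$, uniformly over the blocks. For $T\ge n^2$, an incomplete last block costs at most a factor two. Choose first $n$ and then $\eps_0$.
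\end{proof}

For $\kappa>0$ define the filtered process and its residual by
\[
 Z(t):=\kappa\int_0^\infty e^{-\kappa s}X(t-s)\,ds,\qquad R:=X-Z .
\]
Then $\dot Z=\kappa R$ and $dR=(b-\kappa R)\,dt+\sigma\,dW$. Let $F$ be a stationary $\R^d$-valued functional of the past of $X$ with moments of all orders, and put $\|F\|^2:=\E|F(0)|^2$. For $\phi\in\A$ define
\[
 \ell_F(\phi):=\lim_{n\to\infty}\E\Big[\frac{\phi_0}\sigma\int_{-n}^nF^\top dW\Big]
 =\lim_{T\to\infty}\frac1T\Cov\Big(\int_0^T\phi_t\,dt,\ \frac1\sigma\int_0^TF^\top dW\Big).
\]
The limits exist and agree, because the covariances of $\phi_0$ with unit increments of the martingale vanish in the far future and decay exponentially in the past. The second expression gives
\begin{equation}\label{eq:ell}
 |\ell_F(\phi)|\le S(\phi)\|F\|/\sigma .
\end{equation}
The next lemma represents a change of $\gamma$ by a displacement at high frequencies and a change of drift. Splittings of this kind are familiar from \cite{HM} and from the linear response formula of \cite{Ni}.

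\begin{Lemma}\label{lem:deriv}
Conditions (A2) and (A4) hold. For $\phi\in\A$ and a direction $h\in\R^{p-1}$ of $\beta$,
\begin{align}
 \partial_hm_\phi&=\ell_{F^h}(\phi),& F^h&:=-\gamma\nabla\partial_hV_\beta(X),\label{eq:dbeta}\\
 2\gamma\,\partial_\gamma m_\phi&=\E[R(0)^\top\D\phi]+\ell_{F^\kappa}(\phi),& F^\kappa&:=\kappa R+b(X)+\nabla b(X)R .\label{eq:dgamma}
\end{align}
\end{Lemma}
\begin{proof}
Let $\phi=f(x(t_1),\dots,x(t_k))$ with all $t_j\in(-n+1,n)$. Let $J$ be adapted and absolutely continuous on $[-n,n]$, with $J(-n)=0$ and with bounded moments of all orders for $J$ and $\dot J$. A shift of $\dot W$ in the direction $\sigma^{-1}(\dot J-\nabla b\,J)$ moves $X$ in the direction $J$. The derivative flow is bounded on finite intervals, since $\nabla b$ is bounded above. Integration by parts on Wiener space \cite[Section 1.3]{Nualart} therefore gives
\begin{equation}\label{eq:bismut}
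 \E\sum_jJ(t_j)^\top\partial_jf=\E\Big[\frac{\phi_0}\sigma\int_{-n}^n(\dot J-\nabla b\,J)^\top dW\Big].
\end{equation}
Take for $J$ the product of $Z$ with a cutoff that rises from $0$ to $1$ on $[-n,-n+1]$. Letting $n\to\infty$ and using mixing, we get
\begin{equation}\label{eq:null}
 \E[Z(0)^\top\D\phi]=\ell_{\kappa R-\nabla b\,Z}(\phi).
\end{equation}

The process $\tilde X:=X/\sigma$ has unit noise, drift $\tilde b(x)=-\frac\sigma2\nabla V_\beta(\sigma x)$, and an explicit invariant density $\tilde\mu$. Start it at time $-n$ and differentiate $\E\phi(\sigma\tilde X)$ in a direction $h'\in\R^p$. The growth bounds justify differentiation under the expectation. The derivative of $\tilde X$ at fixed initial value solves $\dot J=\nabla\tilde b\,J+\partial_{h'}\tilde b$. Hence \eqref{eq:bismut} yields
\[
 \partial_{h'}m_\phi=\frac{\partial_{h'}\sigma}\sigma\,\E[X(0)^\top\D\phi]
 +\E\Big[\phi_0\int_{-n}^n\partial_{h'}\tilde b(\tilde X)^\top dW\Big]
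 +\E\big[\phi_0\,\partial_{h'}\log\tilde\mu(\tilde X(-n))\big].
\]
This expression is continuous in $\vt$, which proves (A2). Its last term is a covariance and tends to zero as $n\to\infty$. For a direction of $\beta$ we obtain \eqref{eq:dbeta}. Since $2\gamma\partial_\gamma=\sigma\partial_\sigma$ and $\sigma\partial_\sigma\tilde b(x)=\tilde b(x)+\nabla\tilde b(x)x$, we also obtain
\[
 2\gamma\,\partial_\gamma m_\phi=\E[X(0)^\top\D\phi]+\ell_{b+\nabla b\,X}(\phi).
\]
Inserting $X=R+Z$ and \eqref{eq:null} gives \eqref{eq:dgamma}. Condition (A4) follows from \eqref{eq:ell} with $\kappa=1$.
\end{proof}

Let $R^\vee$ be the residual of the filter run backward in time, and put $\bar R:=(R+R^\vee)/2$. In $L^2$, as $\kappa\to\infty$,
\[
 R(0)=\sigma\int_{-\infty}^0e^{\kappa s}\,dW(s)+O(\kappa^{-1}),\qquad
 R^\vee(0)=-\sigma\int_0^\infty e^{-\kappa s}\,dW(s)+O(\kappa^{-1}).
\]
The two stochastic integrals are orthogonal. Thus
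\begin{equation}\label{eq:Rnorm}
 \|R\|^2\sim\frac{d\gamma}\kappa,\qquad\|\bar R\|^2\sim\frac{d\gamma}{2\kappa},\qquad\|F^\kappa\|^2\sim d\gamma\kappa .
\end{equation}
We use two kinds of admissible functionals, in whose definitions $\vt$ is frozen:
\[
 \psi^h(x):=\tfrac12(\mathscr L\partial_hV_\beta)(x(0)),\qquad
 q^\kappa(x):=\frac{\kappa^2}{2d}\int_0^\infty e^{-\kappa s}|x(0)-x(-s)|^2\,ds .
\]

\begin{Lemma}\label{lem:tests}
For admissible $\phi$ we have $S(\phi,\psi^h)=\partial_hm_\phi$. Moreover, $\nabla m_{\psi^h}=(Ih,0)$. As $\kappa\to\infty$,
\[
 \partial_\gamma m_{q^\kappa}\to1,\qquad S(q^\kappa)^2\le\frac{2\gamma^2}{d\kappa}(1+o(1)),\qquad D(q^\kappa)^2\sim\frac{2\gamma\kappa}d .
\]
Condition (A3) holds, so Theorem \ref{thm:main} applies to \eqref{eq:sde}.
\end{Lemma}
\begin{proof}
By It\^o's formula, $\int_0^T\psi^h_t\,dt$ equals $\sigma^{-1}\int_0^T(F^h)^\top dW$ up to a term bounded in $L^2$. So \eqref{eq:dbeta} gives the first claim, and $S(\psi^h,\psi^{h'})=h^\top Ih'$. The second claim follows because $\mu_\beta$ does not depend on $\gamma$.

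Let $\nu$ be the sum of the spectral measures of the coordinate functions for the self-adjoint operator $-\mathscr L/\gamma$ on $L^2(\mu_\beta)$. It does not depend on $\gamma$, and $\int\omega\,\nu(d\omega)=d$. Since $\E|X(0)-X(-s)|^2=2\int(1-e^{-\gamma\omega s})\,\nu(d\omega)$,
\[
 m_{q^\kappa}=\frac1d\int\frac{\kappa\gamma\omega}{\kappa+\gamma\omega}\,\nu(d\omega),\qquad
 \partial_\gamma m_{q^\kappa}=\frac1d\int\frac{\kappa^2\omega}{(\kappa+\gamma\omega)^2}\,\nu(d\omega)\to1 .
\]
The definition of $\D$ gives $\D q^\kappa=(2\kappa/d)\bar R(0)$, so \eqref{eq:Rnorm} gives the claim on $D(q^\kappa)$.

Put $A(t):=\kappa\int_0^\infty e^{-\kappa s}|X(t-s)|^2\,ds-|Z(t)|^2$. Then $q^\kappa_t=\frac\kappa{2d}(|R|^2+A)$ and $\dot A=\kappa(|R|^2-A)$. Hence
\begin{equation}\label{eq:qR}
 q^\kappa_t=\frac\kappa d|R(t)|^2-\frac{\dot A(t)}{2d},
\end{equation}
and the last term does not affect long-run variances. It\^o's formula for $|R|^2$ and for $R^\top b$ gives
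\begin{align*}
 S(q^\kappa)&\le\big(\sigma\|R\|+S(R^\top b)\big)/d,\\
 \kappa S(R^\top b)&\le S\big(|b|^2+\sigma^2\operatorname{div}b\big)+S(R^\top\mathscr Lb)+\sigma\|b+\nabla b\,R\| .
\end{align*}
Write $R(0)=\kappa\int_0^\infty e^{-\kappa s}(X(0)-X(-s))\,ds$ and use \eqref{eq:window}. This shows that $S(R^\top\mathscr Lb)$ is bounded for $\kappa\ge1$. So $S(R^\top b)=O(1/\kappa)$, and \eqref{eq:Rnorm} gives the bound on $S(q^\kappa)$.

The gradients of $m_{\psi^h}$ and $m_{q^\kappa}$ span $\R^p$. By Lemma \ref{lem:approx}, so do those of $m_\phi$, $\phi\in\A$. Finally, the $m_\phi$ determine the law of $X$, hence $\mu_\beta$ and the quadratic variation, hence $\vt$.
\end{proof}

\begin{Theorem}\label{thm:small}
Under the assumptions of this section, let $e=(e_\beta,e_\gamma)\ne0$ and $w_0:=(e_\beta^\top I^{-1}e_\beta)^{1/2}$. At every $\vt$,
\begin{equation}\label{eq:expansion}
 e^\top I_\lambda^{-1}e=w_0^2+\frac{4\gamma^{3/2}e_\gamma^2}d\sqrt\lambda+o(\sqrt\lambda),\qquad\lambda\to0 .
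\end{equation}
As $r\to0$,
\[
 w_\vt(r)^2=\begin{cases}
 \dfrac{8\gamma^{3/2}e_\gamma^2}d\,r\,(1+o(1))&\text{if }e_\beta=0,\\[2ex]
 w_0^2+3\gamma\Big(\dfrac{2e_\gamma^2w_0}d\Big)^{2/3}r^{2/3}(1+o(1))&\text{if }e_\beta\ne0,\ e_\gamma\ne0,\\[2ex]
 w_0^2+O(r)&\text{if }e_\gamma=0 .
 \end{cases}
\]
\end{Theorem}
\begin{proof}
Put $\kappa:=\sqrt{\gamma/\lambda}$ and $\Gamma:=w_0^2+4\gamma^2e_\gamma^2/(d\kappa)$. We must show that $e^\top I_\lambda^{-1}e=\Gamma+o(1/\kappa)$.

For the upper bound, let $z:=\nabla_\beta m_{q^\kappa}$, which tends to zero by Lemma \ref{lem:tests}. Put $a:=e_\gamma/\partial_\gamma m_{q^\kappa}$, $h:=I^{-1}(e_\beta-az)$ and $\phi:=\psi^h+aq^\kappa$. Then $\nabla m_\phi=e$ and $a\to e_\gamma$. Lemma \ref{lem:tests} gives
\begin{align*}
 S(\phi)^2&=w_0^2-a^2z^\top I^{-1}z+a^2S(q^\kappa)^2\le w_0^2+\frac{2\gamma^2e_\gamma^2}{d\kappa}+o(1/\kappa),\\
 \lambda D(\phi)^2&\le\frac\gamma{\kappa^2}\big(C+|a|D(q^\kappa)\big)^2=\frac{2\gamma^2e_\gamma^2}{d\kappa}+o(1/\kappa).
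\end{align*}

For the lower bound, let $\phi\in\A$ satisfy $\nabla m_\phi=e$. By reversibility, averaging $\phi$ with its time reversal preserves $m_\phi$ and does not increase $S$ or $D$. So we may assume that $\phi$ is invariant under time reversal. Then $\D\phi$ is invariant too, and $R$ may be replaced by $\bar R$ in the first term on the right of \eqref{eq:dgamma}. With $h:=I^{-1}e_\beta$ and $c:=2\gamma e_\gamma/(d\kappa)$, Lemma \ref{lem:deriv} gives
\[
 \Gamma=h^\top e_\beta+2\gamma c\,e_\gamma=\ell_{F^h+cF^\kappa}(\phi)+c\,\E[\bar R(0)^\top\D\phi].
\]
By \eqref{eq:ell} and the Cauchy--Schwarz inequality,
\[
 \Gamma^2\le\big(S(\phi)^2+\lambda D(\phi)^2\big)\,\Gamma',\qquad
 \Gamma':=\frac{\|F^h+cF^\kappa\|^2}{2\gamma}+\frac{c^2\|\bar R\|^2}\lambda .
\]
Put $u:=\partial_hV_\beta$. It\^o's formula for $R^\top\nabla u(X)$ and stationarity give
\[
 \E[(\kappa R+b)^\top\nabla u]=2\E[\mathscr Lu]+\E[R^\top\mathscr L\nabla u]=\E[R^\top\mathscr L\nabla u].
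\]
Hence $\E[(F^h)^\top F^\kappa]=O(\kappa^{-1/2})$. Together with $\|F^h\|^2=2\gamma w_0^2$ and \eqref{eq:Rnorm}, this yields $\Gamma'=w_0^2+c^2d\kappa+o(1/\kappa)=\Gamma+o(1/\kappa)$. Since $\Gamma^2/\Gamma'\ge2\Gamma-\Gamma'$, we have proved \eqref{eq:expansion}.

Suppose that $e_\gamma\ne0$, and put $K:=4\gamma^{3/2}e_\gamma^2/d$. Since $e^\top I_\lambda^{-1}e$ increases with $\lambda$, only small $\lambda$ matter in \eqref{eq:wI} as $r\to0$. If $w_0=0$, we minimize $K(\sqrt\lambda+r^2/\sqrt\lambda)$ and get $2Kr$. If $w_0>0$, we minimize $K\sqrt\lambda+w_0^2r^2/\lambda$ and get $3(Kw_0r/2)^{2/3}$. The omitted nonnegative term $Kr^2/\sqrt\lambda$ is $O(r^{4/3})$ at this minimizer.

Finally, suppose that $e_\gamma=0$, and take $h=I^{-1}e_\beta$. Every feasible $\phi$ satisfies $w_0^2=S(\phi,\psi^h)\le S(\phi)w_0$, and $\psi^h$ is feasible. Hence $w_0\le w_\vt(r)\le w_0+rD(\psi^h)$.
\end{proof}

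\begin{Remark}
If $V_\beta=\sum_j\beta_jV_j$, the drift coefficients are the products $\gamma\beta_j$. Their gradients fall under the second case when $\beta_j\ne0$. In the third case the proof uses only a function of the current state, which is the kind of information used in \cite{BKP}. By \eqref{eq:qR}, for $d=1$ the time average of $q^\kappa$ is, up to boundary terms, the filtered diffusion estimator of \cite{AGPSZ} with width $1/\kappa$. The minimizers in the proof give the widths
\[
 \frac1\kappa=\frac r{\sqrt\gamma}\quad\text{in the first case},\qquad
 \frac1\kappa=\frac1\gamma\Big(\frac{dw_0^2r^2}{2e_\gamma^2}\Big)^{1/3}\quad\text{in the second case}.
\]
Thus drift and diffusion coefficients call for widths of different orders, $(\rho^2T)^{1/3}$ and $(\rho^2T)^{1/2}$ respectively.
\end{Remark}

For a quadratic potential in one dimension we can treat all $r$. We now use the parameter $\vt=(a,\gamma)\in(0,\infty)^2$ in
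\[
 dX(t)=-aX(t)\,dt+\sqrt{2\gamma}\,dW(t),
\]
and take $e=(1,0)$. Define
\[
 \hat a_\kappa(Y):=\frac{\kappa\int_0^TY(Y-Z^Y)\,dt}{\int_0^TYZ^Y\,dt},\qquad Z^Y(t):=\kappa\int_0^te^{-\kappa(t-s)}Y(s)\,ds,
\]
with the value $0$ if the denominator vanishes. Integration by parts shows that this is the estimator $-\int Z^YdY/\int YZ^Ydt$ of \cite{AGPSZ} with the boundary term removed.

\begin{Proposition}\label{prop:OU}
For every $(a,\gamma)$ and every $r>0$, the local asymptotic minimax risk for $a$ is the square of
\begin{equation}\label{eq:OU}
 w_\vt(r)=\min_{\kappa>0}\bigg\{\sqrt{\frac{2a(\kappa+a)}\kappa}+r\,a(\kappa+a)\sqrt{\frac2{\gamma\kappa}}\bigg\}.
\end{equation}
It is attained at $\vt$ by $\hat a_\kappa$ with the minimizing $\kappa$.
\end{Proposition}
\begin{proof}
The spectral density is $s_\vt(\omega)=2\gamma/(a^2+\omega^2)$. With $\kappa^2:=a^2+\gamma/\lambda$, the weights \eqref{eq:whittle} span the same space as $1$ and $\kappa^2/(\kappa^2+\omega^2)$. These are the weights of the admissible quadratic functionals $X(0)^2$ and $X(0)Z(0)$, whose means are $\gamma/a$ and $\gamma\kappa/(a(\kappa+a))$. The only combination of them whose mean has gradient $e$ is
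\[
 \phi^\kappa:=\frac{\kappa X(0)^2-(\kappa+a)X(0)Z(0)}{\E[X(0)Z(0)]},\qquad\text{with weight}\quad
 g(\omega)=\frac{a(\kappa+a)}\gamma\,\frac{\omega^2-\kappa a}{\kappa^2+\omega^2}.
\]
By Example \ref{ex:gauss}, $e^\top I_\lambda^{-1}e=S(\phi^\kappa)^2+\lambda D(\phi^\kappa)^2$. So \eqref{eq:wI} gives $w_\vt(r)\ge\inf_{\kappa>0}\{S(\phi^\kappa)+rD(\phi^\kappa)\}$. The reverse inequality holds because every $\phi^\kappa$ is feasible. Using $(\omega^2-\kappa a)^2=(\omega^2+\kappa^2)(\omega^2+a^2)-(\kappa+a)^2\omega^2$ in \eqref{eq:gauss}, we find
\[
 S(\phi^\kappa)^2=\frac{2a(\kappa+a)}\kappa,\qquad D(\phi^\kappa)^2=\frac{2a^2(\kappa+a)^2}{\gamma\kappa}.
\]
This proves \eqref{eq:OU}.

Under a local alternative $(a',\gamma')$, the error $\hat a_\kappa-a'$ is the ratio of $\int_0^T(\kappa Y^2-(\kappa+a')YZ^Y)\,dt$ and $\int_0^TYZ^Y\,dt$. Both are quadratic forms on $\mathscr X^T$ with norms bounded in $T$. Their gradients at $X$ differ from the stationary ones by boundary terms of $\mathscr X^T$-norm $O_P(1)$. So they obey \eqref{eq:taylor} with an $O_P(1)$ term under the square root. It follows that the denominator divided by $T$ tends to $\E[X(0)Z(0)]$ in probability, and that \eqref{eq:lin} holds with the functional $\phi^\kappa$ of $(a',\gamma')$. Minkowski's inequality bounds the limiting local risk by $(S(\phi^\kappa)+rD(\phi^\kappa))^2$.

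Theorem \ref{thm:main} gives the lower bound for all $r$ at some parameter. The rescaling $Y\mapsto cY(s\,\cdot)$, with $c,s>0$, maps $(a,\gamma,T,r)$ to $(sa,c^2s\gamma,T/s,cr/\sqrt s)$. It multiplies both the limiting minimax risk and the square of \eqref{eq:OU} by $s$. These maps act transitively on the parameters, so the lower bound holds everywhere.
\end{proof}

\section{Conclusions}\label{sec:concl}
Under Assumption \ref{ass}, at almost every parameter, one variational problem gives the cost of a weak misspecification of size $r/\sqrt T$. Matching characteristic functions loses nothing against any other method, provided that several time points and the right weights are used. For Langevin diffusions, the same problem selects the exponential filter and its width, to leading order as $r\to0$ and exactly in the scalar linear case.

The result has four main limitations. It is a worst-case statement, and the least favorable perturbation depends on the whole trajectory. Knowledge of a particular multiscale mechanism may permit smaller errors. The optimal weights require the radius $r$, and Proposition \ref{prop:homog} gives no rate for the radius in terms of $\eps$. The general lower bound excludes a null set of parameters. Finally, we treated scalar targets and fixed $r$. Vector-valued losses, and exact constants along sequences with $\rho\sqrt T\to0$ or $\rho\sqrt T\to\infty$, are not covered.

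\appendix
\section{Technical results}\label{app}
Under (A1), Davydov's covariance inequality \cite[Chapter 1]{Rio} bounds the covariance of two variables separated by a time gap $t$ by $Ce^{-ct}$ times the product of their $L^4$-norms. If $\phi$ depends on the path in a window of length $n$, it follows that
\begin{equation}\label{eq:window}
 S_\vt(\phi)\le C(1+n)^{1/2}\,\|\phi_0\|_{L^4(\Pb_\vt)},
\end{equation}
locally uniformly in $\vt$. We call a functional $\phi$, with an associated gradient $\D\phi$, \emph{admissible} if there are $\phi^n\in\A$ such that, locally uniformly in $\vt$,
\[
 |m_{\phi^n}(\vt)-m_\phi(\vt)|+S_\vt(\phi^n-\phi)+D_\vt(\phi^n-\phi)\to0 .
\]

\begin{Lemma}\label{lem:approx}
Let (A1), (A2) and (A4) hold.
\begin{itemize}
\item[(i)] If $\phi$ is admissible, then $m_\phi\in C^1(\Theta)$ and $\nabla m_{\phi^n}\to\nabla m_\phi$. Condition (A4) extends to $\phi$, and so does \eqref{eq:star} at every $\vt'\in F$. Under (A3), the infima in \eqref{eq:w} do not change when admissible functionals are allowed.
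\item[(ii)] Cylinder functionals with $f\in C^1$ and with $f$ and $\nabla f$ bounded are admissible.
\item[(iii)] If all moments of $X(0)$ are locally bounded in $\vt$, then polynomial growth of $f$ and $\nabla f$ suffices in (ii). In that case $\int_0^\infty e^{-\kappa s}f(x(0),x(-s))\,ds$ is also admissible for such $f$ and $\kappa>0$, with $\D$ taken under the integral.
\end{itemize}
\end{Lemma}
\begin{proof}
(i) By (A4), the gradients $\nabla m_{\phi^n}$ form a locally uniform Cauchy sequence. This proves the first claim, and the inequalities pass to the limit. If $\nabla m_\phi(\vt)=e$, then (A3) provides corrections in a fixed finite-dimensional subspace of $\A$ that tend to zero and restore the constraint for $\phi^n$.

(ii) Cut $f$ off outside a large ball, extend it periodically with a large period in $2\pi\mathbb Z$, and take Fej\'er means. This gives trigonometric polynomials with rational frequencies that converge to $f$, boundedly and locally uniformly together with their gradients. Approximate the times by rational ones. By (A1), the resulting functionals and their images under $\D$ converge in $L^4(\Pb_\vt)$, locally uniformly in $\vt$. Now apply \eqref{eq:window}.

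(iii) The moment bounds make the cutoff error small in $L^4$, which reduces the first claim to (ii). By \eqref{eq:window}, the integrand $f(x(0),x(-s))$ is continuous in $s$ for the seminorm $|m_\cdot(\vt)|+S_\vt+D_\vt$, and has seminorm at most $C(1+s)^{1/2}$. Both statements are locally uniform in $\vt$. Hence truncated Riemann sums, which are admissible, converge to the integral.
\end{proof}

\end{document}
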